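# To Maximize the Margin, Even Locally, Random Initialization Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a homogeneous network converges in direction to a KKT point of the max-margin problem, but this point need not be a local optimum. For linear networks, the known counterexamples start from hand-picked weights. Vardi, Shamir and Srebro (2022) asked whether such failures persist under random initialization. We show that they do. A depth-two linear convolutional network can converge to a *strict saddle* with an arbitrarily poor margin, with probability arbitrarily close to one at every Gaussian initialization scale. A single deep linear architecture misses local optimality with high probability on *every* linearly separable dataset. For diagonal linear networks we find a sharp threshold: random initialization guarantees local optimality on all datasets if and only if the depth is at most four.

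## 1 Introduction

Margin maximization is a leading explanation of why unregularized networks generalize. Let $\Phi(\theta;x)$ be a homogeneous network, and let $q_i(\theta)=y_i\Phi(\theta;x_i)$ be its margins on $n$ training points. The max-margin problem is

$$\min_\theta\ \tfrac12\|\theta\|^2\qquad\text{subject to}\qquad q_i(\theta)\ge1,\quad i=1,\dots,n.\tag{1}$$

Once gradient flow fits the data, it converges in direction to a KKT point of (1) (Lyu and Li, 2020; Ji and Telgarsky, 2020). Since (1) is nonconvex, this is only a first-order guarantee.

Vardi et al. (2022) showed that the limit can fail to be a local optimum in many architectures. One of their examples, a ReLU network with a dead neuron, holds with constant probability. The others prescribe the initialization, and the authors posed their extension to random initialization as an open problem. For smooth networks one might expect no such extension, because randomly initialized gradient methods avoid strict saddles (Lee et al., 2019).

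This expectation is false. For example, take a depth-five diagonal linear network with two positively labeled points,

$$\Phi(\theta;x)=x^{(1)}\prod_{l=1}^5\theta_{1,l}+x^{(2)}\prod_{l=1}^5\theta_{2,l},\qquad x_1=(1,1),\quad x_2=(\tfrac32,\tfrac12).\tag{2}$$

An open set of initial weights converges in direction to a strict saddle of (1). At depth four this is impossible on any dataset.

**Table 1.** Probability that gradient flow from Gaussian weights converges in direction to a KKT point that is not a local optimum.

| Architecture | Data | Probability | Result |
|---|---|---|---|
| Linear convolutional, depth 2 | constructed | $\ge1-\varepsilon$ | Theorem 1 |
| Linear diagonal, depth 2, 3 or 4 | every dataset | $0$ | Theorem 2 |
| Linear or ReLU diagonal, depth $\ge5$ | two points | positive | Theorem 2 |
| A deep linear network with shared weights | every separable dataset | $\ge1-\varepsilon$ | Theorem 3 |
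| Linear or ReLU without sharing, each depth $\ge3$ | two points | positive | Theorem 4 |
| Depth-2 ReLU settings of Vardi et al. | constructed | positive | Theorems 1, 4 |

Two features of the problem put it beyond standard saddle avoidance. **(i)** The limit lies at infinity, where the normalized dynamics are not smooth. **(ii)** Quantities that vanish after normalization can still decide which samples drive the flow. Our contributions are as follows.

- **Attracting Strict Saddles:** We construct a *spoiler*, a feature that disappears in the limit but permanently suppresses the best feature.
- **A Sharp Depth Threshold:** We determine exactly which depths make diagonal networks locally optimal almost surely. The positive result needs no constraint qualification and no genericity of the data.
- **Failure on All Datasets:** We show that no genericity assumption on the data can restore local optimality for general linear architectures.

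## 2 Related Work

We discuss two lines of work: implicit margin maximization and saddle avoidance.

**1) Implicit Margin Maximization:** Soudry et al. (2018) treated linear classifiers. Gunasekar et al. (2018) showed, under convergence assumptions, that depth-$L$ diagonal networks reach first-order stationary points of an $\ell_{2/L}$ margin problem. The general KKT theorem is due to Nacson et al. (2019), Lyu and Li (2020), and Ji and Telgarsky (2020). Recent extensions to other optimizers also give KKT guarantees (Gronich and Vardi, 2026; Jacobs and Montúfar, 2026). The closest work is Vardi et al. (2022), whose setting we adopt.

Global optimality for depth-two diagonal models is known in closely related forms (Chizat and Bach, 2020; Moroshko et al., 2020; Yun et al., 2021), and we include it only to complete the classification. For larger depths we use the integrability of diagonal networks, as in Woodworth et al. (2020) and Moroshko et al. (2020). We also use a dual Lyapunov function in the spirit of Ji and Telgarsky (2021).

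**2) Saddle Avoidance:** Stable-manifold arguments exclude strict saddles of smooth objectives, including under varying step sizes (Lee et al., 2019; Bah et al., 2022; Muşat and Boumal, 2026). Two known exceptions are relatives of our mechanisms. Nonsmooth flows can be attracted to saddles that have no active manifold (Davis and Drusvyatskiy, 2022). Minimizers of barrier functions can approach points that violate the strong second-order condition (Gould and Toint, 1999). To our knowledge, neither phenomenon has been exhibited for gradient flow on a smooth network.

## 3 The Margin Problem and Its Saddle Points

We consider bias-free networks of depth $L$ with linear or ReLU activations. Weights within a layer may be missing or shared.

**Assumption 1 (Training).** The weights follow $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L=\sum_i\ell(q_i)$ and $\ell(z)$ is $e^{-z}$ or $\log(1+e^{-z})$. The initialization is $\mathcal N(0,\sigma^2I)$, with $\sigma>0$ arbitrary.

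The flow exists for all time because $\int\|\dot\theta\|^2\le\mathcal L(\theta(0))$. Our ReLU trajectories never meet a kink, so they are classical and unique.

Write $r=-\ell'$, $r_i=r(q_i)$, $W=\sum_ir_i$ and $Q^-=\max(-Q,0)$. For both losses, $\log r$ is decreasing and 1-Lipschitz, and

$$\frac{r(z')}{r(z)}\le e^{z-z'}+e^{-z'},\qquad\text{so}\qquad r(Q+H)\le\tfrac23\,r(Q-H)\ \text{ if }H\ge Q^-+1.\tag{3}$$

**Definition 1 (Fitting and Limit).** A run *fits* if its loss drops below $\ell(0)$. Its *limit* $\theta^*$ is the positive multiple of $\lim\theta(t)/\|\theta(t)\|$ with $\min_iq_i(\theta^*)=1$. The limit has *nonzero pre-activations* if every hidden neuron has nonzero input on every training point.

**Definition 2 (KKT Point and Strict Saddle).** A feasible $\theta^*$ is a KKT point if it is a nonnegative combination of the gradients of the active constraints, with Clarke subgradients at kinks. It is a *strict saddle* if, in addition, a smooth feasible curve $(\theta_\epsilon)_{0\le\epsilon\le\epsilon_0}$ starts at $\theta^*$ and satisfies $\|\theta_\epsilon\|^2\le\|\theta^*\|^2-c\epsilon^2$ for some $c>0$.

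## 4 The Proposed Spoiler Construction

Let the input be a $d\times d$ matrix $X$ whose rows are disjoint patches. A linear convolutional network with one filter $w$ and output weights $v$ computes $v^\top Xw$. Thus every bilinear form in $(v,w)$ is the margin of some positively labeled input.

> **Question:** Can a feature that contributes nothing to the limit stop gradient flow from leaving a strict saddle?

**1) Basic Idea:** Fix $\gamma>2$ and an integer $m\ge\gamma^2$. Let $d=m+2$, $v=(v_0,a,u)$ and $w=(w_0,b,z)$, with $u,z\in\mathbb R^m$. All samples share the term

$$Q=2v_0w_0+\gamma ab+\langle u,z\rangle .$$

The best feature is $ab$, followed by $v_0w_0$. The weakest, $\langle u,z\rangle$, is the spoiler. We arrange for it to defeat $ab$ and then lose to $v_0w_0$.

**2) Suppressing the Best Feature:** Include $2m$ samples with margins

$$q_{j,\pm}=Q\pm h_j,\qquad h_j=Ku_jb,\qquad j=1,\dots,m.$$

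They push $b$ toward zero with a strength that depends on the unnormalized size of $u$. This strength can diverge even while $u/\|\theta\|\to0$.

**3) Covering Small Initializations:** At small weights these samples have little effect, so the spoiler needs a head start. Include one more sample with margin

$$q_0=Q+\eta,\qquad\eta=\Gamma\langle u,z\rangle .$$

It accelerates the spoiler at first and later becomes negligible. We take

$$\Lambda=4\sqrt m,\qquad\Gamma=32m\gamma,\qquad K=12\gamma\sqrt{\Lambda m}\,\Gamma .$$

Finally, multiply every input on the left by an orthogonal matrix that sends the $v_0$-axis to the all-ones direction. This only rotates $v$, so we keep the coordinates above.

## 5 Directional Convergence Analysis

We first recall the first-order theory.

**Lemma 1 (Lyu and Li, 2020; Ji and Telgarsky, 2020).** *A run that fits has a limit, and this limit is a KKT point of (1). Moreover, $\|\theta(t)\|^L=\Theta(\log t)$ and $\mathcal L(\theta(t))=\Theta\big(t^{-1}(\log t)^{2/L-2}\big)$.*

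**Theorem 1 (Attracting Strict Saddles).** *On the dataset of Section 4, for every $\sigma>0$, the following holds with probability at least $1-Ce^{-\sqrt m/16}$, where $C$ is an absolute constant. The run fits, and its limit is a strict saddle with nonzero pre-activations. Its normalized margin is $2/\gamma$ times the optimum. With ReLU activations, the limit is a strict saddle with nonzero pre-activations with positive probability.*

A diagonal linear network computes $\langle\beta,x\rangle$, where $\beta_j=\prod_{l=1}^L\theta_{j,l}$.

**Theorem 2 (Depth Threshold for Diagonal Networks).**

*(a) Let $L\in\{2,3,4\}$. On every dataset, almost surely, a run that fits has a locally optimal limit. For $L=2$ the limit is globally optimal.*

*(b) Let $L\ge3$. On every dataset, almost surely, the limit predictor of a run that fits has at most as many nonzero entries as there are active constraints.*

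*(c) Let $L\ge5$. On the dataset in (2), with positive probability, the limit is a strict saddle with nonzero pre-activations. This also holds with ReLU activations.*

**Theorem 3 (Failure on Every Dataset).** *For every $\varepsilon>0$ there is a linear architecture of width 8 with shared weights that has the following property. For every dataset separable through the origin and every $\sigma>0$, with probability at least $1-\varepsilon$, the run fits and its limit is not a local optimum.*

**Theorem 4 (Further Settings).** *Each of the following occurs with positive probability on some dataset.*

*(a) For each $L\ge3$, a depth-$L$ linear or ReLU network without shared weights has a limit with nonzero pre-activations that is not a local optimum.*

*(b) A fully connected depth-two ReLU network has a limit with no zero neuron that is not locally optimal, even over the first layer alone. On another dataset, its limit has nonzero pre-activations and is not globally optimal, even over the first layer alone.*

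*(c) A depth-two diagonal ReLU network has a limit that is not a local optimum.*

*Proof Sketch.* Complete proofs are in Appendices A and B. They have three main ingredients.

- **Step 1) An Invariant Cone:** The spoiler dominates the best feature on a cone of Gaussian measure close to one. This domination persists at every scale.
- **Step 2) An Exact Clock:** Each coordinate of a deep diagonal network has an explicit remaining time to blow-up. These times are linear in the tail integrals of the $r_i$. This yields sparsity and, for $L\le4$, strict complementarity.
- **Step 3) One-Sided Attraction:** A cubic inflection attracts an open set. We build one into the architecture, where the data cannot perturb it.

We make three remarks. **First,** Theorem 1 is consistent with classical saddle avoidance, because the limit is not a critical point of $\mathcal L$. **Second,** the threshold in Theorem 2 compares two scales. At margin $B$, layer imbalance changes the predictor by a relative amount $B^{-4/L}$, while the loss detects relative changes of order $B^{-1}$. Imbalance dominates exactly when $L>4$. **Third,** Theorems 1 and 3 are complementary. The first gives a strict saddle on special data, and the other gives a degenerate saddle on all separable data.

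## 6 Conclusion

Random initialization does not turn the KKT theorem into a local optimality theorem, even for linear networks. The failures can be strict, can have probability close to one, and can occur on every separable dataset. Diagonal linear networks are protected precisely up to depth four. Extending these results to discrete and stochastic training is a natural next step.

## Appendix A: Proofs of Main Results

Throughout, $c$ and $C$ are positive constants that may change between lines.

### A.1 Proof of Theorem 1

**Part A: Dynamics.** Use the time $s=\int W\,dt$, and let a prime denote $d/ds$. Put $p_i=r_i/W$, $\pi_j=p_{j,-}-p_{j,+}$ and $\alpha=1+\Gamma p_0$. Then

$$v_0'=2w_0,\qquad a'=\gamma b,\qquad u'=\alpha z-Kb\pi,$$
$$w_0'=2v_0,\qquad b'=\gamma a-K\langle\pi,u\rangle,\qquad z'=\alpha u .$$

This field is smooth and grows at most linearly. If $s$ stayed bounded, then $\theta$ would be bounded and $W$ bounded below, a contradiction. Hence $s\to\infty$.

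Each $\pi_j$ is the same odd increasing function of $h_j$. Therefore $D=\sum_j\pi_jh_j$ satisfies

$$D\ge\|\pi\|_\infty\|h\|_\infty,\qquad\|\pi\|^2\|h\|^2\le m\sum_j\pi_j^2h_j^2\le mD^2,\tag{4}$$

where the second bound uses Chebyshev's sum inequality. Define

$$S=\|u+z\|^2,\quad T=a^2+b^2,\quad G=S-\Lambda T,\quad\kappa=\|z\|^2+b^2-\|u\|^2-a^2 .$$

The quantity $\kappa$ is conserved. Assume that the initialization satisfies

$$G_0:=G(0)>\max\{8\kappa,\ v_0^2+w_0^2\},\qquad v_0+w_0\ne0.\tag{5}$$

This event is scale invariant, so take $\sigma=1$. We have $\Pr(T>\sqrt m/8)=e^{-\sqrt m/16}$. Chi-square tail bounds give $S\ge m$, $\kappa<m/16$ and $v_0^2+w_0^2<m/2$, except with probability $O(e^{-cm})$. Thus (5) has the claimed probability.

Since $v_0w_0$ is nondecreasing, $2v_0w_0\ge-G_0$ at all times.

**Part B: The spoiler dominates.** We show that $G\ge G_0$ implies $G'\ge S>0$. It follows that $G\ge G_0$ forever.

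Suppose $G\ge G_0$. Then $T\le S/\Lambda\le S/8$ and $\kappa\le S/8$, so $\|z\|^2\le\|u\|^2+S/4$. Together with $S\le2\|u\|^2+2\|z\|^2$, this gives $\sqrt S\le3\|u\|$. By (4),

$$S'\ge2\alpha S-6\sqrt m\,D,\qquad T'=4\gamma ab-2D .$$

Hence $G'\ge2\alpha S+D-4\Lambda\gamma|ab|$, and it suffices to prove

$$4\Lambda\gamma|ab|\le(2\alpha-1)S+D.\tag{6}$$

The left side is always at most $2\gamma S$.

*Case 1: $b^2\le S/(16\Lambda\gamma^2)$.* Since $a^2\le S/\Lambda$, the left side of (6) is at most $S$.

*Case 2: $p_0\ge1/(32m)$.* Then $\alpha\ge1+\gamma$, which gives (6).

*Case 3: neither holds.* Put $H=\|h\|_\infty$. Then

$$H\ge K|b|\|u\|/\sqrt m\ge\Gamma S,\qquad\eta\le\Gamma S/4\le H/4 .$$

The paired samples carry at least half the weight, so $W\le4m\,r(Q-H)$. Consequently $r(Q+\eta)=p_0W\le r(Q-H)/8$. As $\log r$ is decreasing and 1-Lipschitz, we get $\eta+H\ge2$. This implies $H\ge8/5$ and $\langle u,z\rangle\ge-H/\Gamma$. Therefore

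$$Q\ge-(1+\gamma)S-H/\Gamma\ge-H/8,$$

so $H\ge Q^-+1$. Now (3) gives $\|\pi\|_\infty\ge1/(12m)$, and (4) gives $D\ge\Gamma S/(12m)\ge2\gamma S$. This proves (6).

**Part C: The spoiler loses.** Let $N=\|u\|^2+\|z\|^2$. Part B gives $T\le2N/\Lambda$, and the dynamics give $N'\le2N+4p_0\eta$.

Suppose $\eta>0$. Since $W\ge r(Q)$, (3) yields $p_0\le\min\{1,2e^{Q^--\eta}\}$. Using $2xe^{-x}\le1$ and $\Lambda\ge4\gamma$,

$$p_0\eta\le Q^-+1\le G_0+\gamma T/2+1\le G_0+N/4+1 .$$

Thus $N'\le3N+4G_0+4$ in all cases, and $N+T=O(e^{3s})$. Meanwhile $v_0\pm w_0$ evolves as $e^{\pm2s}$. Hence all margins diverge, and the limit is $\pm\theta^*$, where $v_0=w_0=1/\sqrt2$ and all other entries vanish.

**Part D: The limit.** Every $\nabla q_i(\theta^*)$ equals $2\theta^*$, so $\theta^*$ is a KKT point. Consider the curve

$$v_0=w_0=\frac{\cos\epsilon}{\sqrt2},\qquad a=b=\frac{\sin\epsilon}{\sqrt\gamma},\qquad u=z=0 .$$

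All margins equal 1 along it, and its squared norm is $1-(1-2/\gamma)\sin^2\epsilon$. So $\theta^*$ is a strict saddle.

Every feasible point satisfies $1\le Q\le\gamma\|\theta\|^2/2$. The curve therefore reaches a global optimum at $\epsilon=\pi/2$, which gives the ratio $2/\gamma$. After the rotation in Section 4, every pre-activation at $\theta^*$ equals $\sqrt{2/d}$.

For ReLU, take a nonempty bounded open set on which (5) holds and $v_0+w_0>1$. The estimates above are uniform on it. After some common time $s_1$, all its trajectories have only positive pre-activations. Its image at time $s_1$ is open, and from that image the ReLU and linear flows coincide. The two networks also coincide near $\theta^*$. ∎

### A.2 Proof of Theorem 2(a) and (b)

Absorb the labels into the inputs. Write $\theta_j=(\theta_{j,l})_l$, $\Pi(\theta_j)=\beta_j$ and $g=\sum_ir_ix_i$. Then

$$\dot\theta_j=g_j\nabla\Pi(\theta_j),\qquad\tfrac{d}{dt}\theta_{j,l}^2=2g_j\beta_j .$$

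Differences of squares within $\theta_j$ are conserved. So the limit is balanced, meaning that $|\theta^*_{j,l}|$ does not depend on $l$. With $R(\beta)=\sum_j|\beta_j|^{2/L}$, we have $\|\theta\|^2\ge LR(\beta)$, with equality at balanced points.

Consider a run that fits, with limit predictor $\beta^*$. Let $I$ be the active set and $J$ the support of $\beta^*$. After flipping signs of coordinates, for which there are finitely many choices, assume $\beta^*_j>0$ on $J$. Put $B=\min_iq_i$. Lemma 1 gives, for large $t$,

$$B\sim\log t,\quad\beta/B\to\beta^*,\quad W=\Theta(t^{-1}B^{2/L-2}),\quad r_i\le t^{-1-c}\ \ (i\notin I).\tag{7}$$

**Part A: Depth two.** Let $\bar\beta$ be a feasible predictor of least $\ell_1$ norm. Almost surely

$$\Psi=\sum_{j:\bar\beta_j\neq0}|\bar\beta_j|\log|\theta_{j,1}+\operatorname{sgn}(\bar\beta_j)\theta_{j,2}|$$

is finite, and $\dot\Psi=\langle g,\bar\beta\rangle\ge W$. Also $\Psi\le\|\bar\beta\|_1\log\|\theta\|+C$, and

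$$\tfrac d{dt}\log\|\theta\|=\frac{2\sum_ir_iq_i}{\|\theta\|^2}=W\Big(\frac2{\|\theta^*\|^2}+o(1)\Big).$$

Since $\int W=\infty$, we obtain $\|\theta^*\|^2\le2\|\bar\beta\|_1$. This is global optimality.

From now on $L\ge3$, so $\int_t^\infty W=\Theta(B^{2/L-1})$.

**Part B: The clock.** For $\vartheta\in\mathbb R^L$ with $\beta=\Pi(\vartheta)>0$, define

$$\tau(\vartheta)=\frac{L-2}2\int_0^\infty\prod_l(\vartheta_l^2+x)^{-1/2}\,dx .$$

This function is smooth, homogeneous of degree $2-L$, and at least $\|\vartheta\|^{2-L}$. Differentiating under the integral gives

$$\tfrac d{dt}\tau(\theta_j)=-(L-2)g_j\qquad\text{while }\beta_j>0.\tag{8}$$

Write $\vartheta_l^2=y+\iota_l$ with $\sum_l\iota_l=0$. The imbalance $\iota$ is conserved. As $y\to\infty$, uniformly for bounded $\iota$,

$$\beta=y^{L/2}\Big(1-\frac{\|\iota\|^2}{4y^2}+O(y^{-3})\Big),\qquad\tau=y^{1-L/2}\Big(1+\frac{(L-2)\|\iota\|^2}{4(L+2)y^2}+O(y^{-3})\Big).$$

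Eliminating $y$, with $a=2/(L-2)$, gives

$$\tau=\beta^{2/L-1}\big(1+O(\beta^{-4/L})\big),\qquad\beta=\tau^{-1-a}\Big(1-\frac{\|\iota\|^2\tau^{2a}}{2(L+2)}+O(\tau^{3a})\Big).\tag{9}$$

For $j\in J$ we have $\tau(\theta_j)\to0$. Hence, for large $t$,

$$\tau(\theta_j(t))=(L-2)\sum_ix_{ij}\int_t^\infty r_i.\tag{10}$$

**Part C: Almost surely, the matrix $(x_{ij})_{i\in I,j\in J}$ is injective.** This proves (b).

Fix $I$, $J$, and a nonzero $\xi$ in the kernel of this matrix. Let $A(\theta)=\sum_{j\in J}\xi_j\tau(\theta_j)$. For an integer $k\ge3$, let $Z_k$ be the Borel set of initial points such that $\beta_j\to\infty$ on $J$ and, for all $t\ge k$,

$$\beta_J>0,\quad\|\theta\|^L\le k\log t,\quad W\le kt^{-1}(\log t)^{2/L-2},\quad r_i\le t^{-1-1/k}\ \ (i\notin I).$$

By (7), it suffices to show that each $Z_k$ is null.

Take two runs $\theta,\tilde\theta$ from $Z_k$, and put $\delta=\theta-\tilde\theta$. Taylor expansion at both endpoints gives

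$$\tfrac12\tfrac d{dt}\|\delta\|^2\le\sum_i(r_i-\tilde r_i)(q_i-\tilde q_i)+C(W+\tilde W)(\log t)^{1-2/L}\|\delta\|^2\le\frac{C\|\delta\|^2}{t\log t},$$

because $r$ is decreasing. Thus $\|\delta(t)\|\le(\log t)^C\|\delta(t_0)\|$ for $t\ge t_0\ge k$.

When (10) is substituted into $A$, the active samples cancel. Using $|r_i-\tilde r_i|\le\max(r_i,\tilde r_i)|q_i-\tilde q_i|$ for the others, we get

$$|A(\theta(t_0))-A(\tilde\theta(t_0))|\le C\|\delta(t_0)\|\int_{t_0}^\infty t^{-1-1/k}(\log t)^C\,dt\le t_0^{-1/(2k)}\|\delta(t_0)\|$$

for large $t_0$, uniformly on $Z_k$. So $\|\nabla A\|\le t_0^{-1/(2k)}$ at every density point of the time-$t_0$ image of $Z_k$.

On the other hand, Euler's identity gives $\|\nabla\tau(\vartheta)\|\ge\|\vartheta\|^{1-L}$. Hence $\|\nabla A\|\ge c/\log t_0$ on that image. For large $t_0$ the image therefore has no density point, so it is null. The flow map is a diffeomorphism onto an open set, so $Z_k$ is null.

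**Part D: For $L\in\{3,4\}$, every limit has a strictly positive multiplier.**

*Coordinates outside $J$ stay bounded.* If $\theta_j\ne0$, then $|\frac d{dt}\|\theta_j\|^{2-L}|\le CW$, so $\|\theta_j\|^{2-L}$ converges. If its limit is zero, integration gives $\|\theta_j\|\ge cB^{1/L}$, and hence $j\in J$.

For the rest of this part, restrict the $x_i$ and $\beta^*$ to $J$. Put $z=\beta_J-B\beta^*=o(B)$. For $i\in I$,

$$\langle x_i,z\rangle=q_i-B+O(1)\ge-C.\tag{11}$$

Let $F(\beta)=(\beta_j^{2/L-1})_{j\in J}$ and $\lambda_i(t)=(L-2)B^{1-2/L}\int_t^\infty r_i$. The $\lambda_i$ are bounded. By (7), (9) and (10),

$$\sum_{i\in I}\lambda_i(t)x_i=F(\beta^*+z/B)+O(B^{-4/L}).\tag{12}$$

So the polyhedron $\mathcal P=\{\lambda\in\mathbb R^I_{\ge0}:\sum_i\lambda_ix_i=F(\beta^*)\}$ is nonempty. Choose an element of maximal support $I_+$, and normalize it to a probability vector $p^*$. Put $g^*=\sum_ip_i^*x_i$.

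*We have $q_i-B=O(1)$ on $I_+$.* Let $p$ be the probability vector on $I$ proportional to $e^{-q_i}$. Put

$$\bar g=\sum_ip_ix_i,\qquad U=-\sum_ip_i^*\log p_i,\qquad\mathsf D=\operatorname{diag}\big((\beta^*_j)^{2-2/L}\big).$$

Then $\dot\beta_J=LWB^{2-2/L}(\mathsf D\bar g+o(1))$, while $\dot\beta_j=O(W)$ outside $J$. The vector $\mathsf Dg^*$ is parallel to $\beta^*$, which is orthogonal to $g^*-\bar g$. Therefore

$$\dot U=\sum_{i\in I}(p_i^*-p_i)\dot q_i=LWB^{2-2/L}\big(-\|g^*-\bar g\|_{\mathsf D}^2+o(1)\big).$$

If $U$ were unbounded, there would be times tending to infinity with $U\to\infty$ and $\dot U\ge0$. Along them $\bar g\to g^*$. Pass to a subsequence with $p\to\bar p$. Then $\bar p$ vanishes at some index of $I_+$.

By (11), $\langle x_i,z\rangle$ stays bounded when $\bar p_i>0$, and it tends to $+\infty$ for the other $i\in I$. Project $z$ onto the orthogonal complement of $\{x_i:\bar p_i>0\}$, which changes it by $O(1)$. Late in the sequence, the projection $\xi$ satisfies

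$$0=\sum_i\bar p_i\langle x_i,\xi\rangle=\langle g^*,\xi\rangle=\sum_ip_i^*\langle x_i,\xi\rangle>0 .$$

This contradiction shows that $U$ is bounded, which proves the claim.

*We have $z=O(1)$.* Since $L\le4$, the error in (12) is $O(1/B)$. Hoffman's (1952) bound states that $\operatorname{dist}(\lambda,\mathcal P)\le C\|\sum_i\lambda_ix_i-F(\beta^*)\|$ for $\lambda\ge0$. So there is $\mu(t)\in\mathcal P$ with $\|\lambda-\mu\|\le C(\|z\|+1)/B$. Each coordinate of $F$ has negative derivative, so

$$\frac{c\|z\|^2}B\le\big\langle F(\beta^*)-F(\beta^*+z/B),z\big\rangle\le\sum_{i\in I}(\mu_i-\lambda_i)\langle x_i,z\rangle+\frac{C\|z\|}B .$$

For $i\in I_+$, the inner product $\langle x_i,z\rangle$ is bounded. For $i\notin I_+$, we have $\mu_i=0$, $\lambda_i\ge0$ and $\langle x_i,z\rangle\ge-C$. Each summand is thus at most $C|\mu_i-\lambda_i|$. Hence $\|z\|^2\le C(\|z\|+1)$, which proves the claim.

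Now (11) gives $r_i=\Theta(W)$, and so $\lambda_i(t)=\Theta(1)$, for all $i\in I$. Any limit point $\lambda^*$ is a strictly positive element of $\mathcal P$.

**Part E: Local optimality.** Let $\beta^*+\delta$ be feasible with $\delta$ small. Put $E=\sum_{i\in I}\langle x_i,\delta\rangle$, a sum of nonnegative terms. Part C gives $\|\delta_J\|\le C(E+\|\delta_{J^c}\|)$. Taylor expansion on $J$ and the positivity of $\lambda^*$ give

$$R(\beta^*+\delta)-R(\beta^*)\ge cE-C\|\delta_{J^c}\|-C\|\delta_J\|^2+\sum_{j\notin J}|\delta_j|^{2/L}\ge0,$$

because $2/L<1$. Since $\|\theta\|^2\ge LR(\beta)$ with equality at $\theta^*$, the limit is a local optimum of (1). ∎

### A.3 Proof of Theorem 3

Call a critical point of a smooth function on a Riemannian manifold a *fold* if its Hessian is negative semidefinite with a one-dimensional kernel, and the third derivative along that kernel is nonzero. A fold is not a local maximum.

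**Lemma 2 (One-Sided Attraction).** *Near a fold of $F$ there are coordinates $(y,\xi)$, centered at the fold, with the following property. Fix $C$ and let $\delta$ be small enough. Suppose a curve starts in*

$$\mathcal H=\{-\delta<y<0,\ \|\xi\|<|y|^{3/2}\}.$$

*As long as its velocity is within $C|y|^3$ of $\operatorname{grad}F$, it stays in $\mathcal H$ and satisfies $y'=\Theta(y^2)$. If this holds for all time, it converges to the fold.*

*Proof.* Take coordinates that are orthonormal at the fold, with the $y$-axis along the kernel. After orienting that axis, there are $c>0$ and $A\succ0$ such that

$$y'=cy^2+O(|y|\|\xi\|+\|\xi\|^2+|y|^3),\qquad\xi'=-A\xi+O(y^2+\|\xi\|^2).$$

On the closure of $\mathcal H$ this gives $y'=cy^2+O(|y|^{5/2})$. So $y$ increases toward zero and does not reach it in finite time. Where $\|\xi\|=|y|^{3/2}$, the left side decreases at rate $\Theta(|y|^{3/2})$ and the right side at rate $O(|y|^{5/2})$. The curve therefore cannot exit. ∎

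**Part A: The architecture.** For $\omega=(A,B,C)\in(\mathbb R^2)^3$, let

$$\phi(\omega)=3A_1B_1C_1+A_1B_2C_2+A_2B_1C_2+A_2B_2C_1+2A_2B_2C_2 .$$

Eight parallel paths of length three, with weights shared within each layer, multiply a scalar by $\phi(\omega)$. Stack $M$ such blocks after one linear neuron:

$$\Phi=P\,\langle w,x\rangle,\qquad P=\prod_{k=1}^M\phi(\omega_k).$$

In the orthonormal coordinates $a_{1,2}=(A_1\pm A_2)/\sqrt2$, and likewise for $b$ and $c$,

$$\phi/\sqrt2=2a_1b_1c_1+a_1b_2c_2+a_2b_1c_2+a_2b_2c_1+a_2b_2c_2 .$$

With polar coordinates $(\rho_l,\psi_l)$ in the three planes, this equals

$$\rho_1\rho_2\rho_3\Big(2-\tfrac12\sum_{l<l'}(\psi_l-\psi_{l'})^2+\psi_1\psi_2\psi_3+O(\|\psi\|^4)\Big).$$

Thus $\omega^*=\mathbf 1/\sqrt6$ is a fold of $\phi$ on the unit sphere.

Integral curves of $\nabla\phi$ project to reparametrized ascent curves on the sphere. By Lemma 2, there is an open cone $\mathcal B\subset\{\phi>0\}$ whose forward integral curves converge in direction to $\omega^*$ as their norm diverges. Its Gaussian measure does not depend on $\sigma$. Choose $M$ so that at least two blocks start in $\mathcal B$ with probability at least $1-\varepsilon$.

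**Part B: At most one block changes sign.** Put $g=\sum_ir_iy_ix_i$. Then $\dot w=Pg$, and $\dot\omega_k$ is a scalar multiple of $\nabla\phi(\omega_k)$. So each block stays on its own integral curve $\mathcal O_k$ of $\nabla\phi$. By Euler's identity,

$$\kappa(t)=\|\omega_k(t)\|^2-\|\omega_k(0)\|^2=3\big(\|w(t)\|^2-\|w(0)\|^2\big)$$

does not depend on $k$.

Almost surely $\phi(\omega_k(0))\ne0$. Along $\mathcal O_k$ the squared norm has derivative $6\phi$, so it is strictly convex. Hence $|\phi|$ is bounded below wherever the squared norm exceeds its infimum by a fixed amount.

Let $\Delta_k=\|\omega_k(0)\|^2-\inf_{\mathcal O_k}\|\cdot\|^2$. This is a positive 2-homogeneous function of $\omega_k(0)$, so its law has no atoms. There is thus a unique minimizer $k_0$, and $\kappa\ge-\Delta_{k_0}$ at all times. For $k\ne k_0$, it follows that $|\phi(\omega_k)|$ stays bounded below. For $k_0$, the same holds whenever $\kappa\ge0$.

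**Part C: The run almost surely fits.** We use two standard facts. A bounded gradient trajectory of an analytic function converges (Łojasiewicz, 1984). For a smooth function, the initial points whose gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set (Bah et al., 2022).

Suppose the run never fits. Then $W\ge c$, and separability gives $\|g\|\ge c$. Whenever $\kappa\ge0$, Part B yields $\|\dot\theta\|\ge|P|\|g\|\ge c$. Since $\int\|\dot\theta\|^2<\infty$, the distance traveled while $\kappa\ge0$ is finite. So the run is bounded and converges to a critical point. There $Pg=0$, so exactly the factor $\phi(\omega_{k_0})$ vanishes.

If $\nabla\phi(\omega_{k_0})\ne0$ at this point, the $ww$ block of $\nabla^2\mathcal L$ is zero and the $w\omega_{k_0}$ block is nonzero. The Hessian is indefinite, so this event is null.

Otherwise $\mathcal O_{k_0}$ converges at one end to a critical point of $\phi$. Almost surely this point is not the origin, since $\|A\|^2-\|B\|^2$ is conserved. Away from the origin, $\nabla^2\phi$ is nonzero and traceless, hence indefinite. The second fact, applied to $\pm\phi$, shows that this event is also null.

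**Part D: The limit.** Lemma 1 now gives $\kappa\to\infty$. With probability at least $1-\varepsilon$, some block $k\ne k_0$ starts in $\mathcal B$. It keeps $\phi>0$ and its norm diverges, so it converges in direction to $\omega^*$. It carries a fraction $3/(3M+1)$ of $\|\theta^*\|^2$.

An arbitrarily small rotation of this block multiplies all margins by a factor greater than one. Rescaling gives nearby feasible points of smaller norm. ∎

### A.4 Proof of Theorem 4

**Part A: Statement (a).** Use two disjoint chains of length $L$ that feed the output. One reads input coordinate 0, and the other reads coordinates 1 and 2. Put $\nu=2/L$. Positive weights are parametrized by the predictor $\beta\in\mathbb R^3$ and the centered logarithms $\psi,\tilde\psi$ of the layer norms in each chain. In these coordinates,

$$\|\theta\|^2=\beta_0^\nu\sum_le^{2\psi_l}+(\beta_1^2+\beta_2^2)^{\nu/2}\sum_le^{2\tilde\psi_l},\qquad\sum_l\psi_l=\sum_l\tilde\psi_l=0.\tag{13}$$

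Let $R(\beta)=\beta_0^\nu+(\beta_1^2+\beta_2^2)^{\nu/2}$, and consider the line

$$\beta(\epsilon)=\Big(k-\frac{k\epsilon}{L-2},\ 1,\ 1+\epsilon\Big),\qquad k^\nu=2^{\nu/2-1}(L-2).$$

Put $\chi=\nu2^{\nu/2-1}$. At $\epsilon=0$, the two summands of $R$ have first derivatives $\mp\chi$ and second derivatives $\mp\chi/L$. Their third derivatives are $-\chi(1-\nu)(2-\nu)/(L-2)^2$ and $-\chi(4-\nu^2)/4$, both negative.

Let $\bar x$ be the multiple of $\nabla R(\beta(0))$ with $\langle\bar x,\beta(0)\rangle=1$. Choose $\hat x\ne0$ orthogonal to $\beta(0)$ and $\beta'(0)$, small enough that $\bar x\pm\hat x$ have positive entries. Use these two points with positive labels.

The margins are $Q\pm h$, where $Q=\langle\bar x,\beta\rangle$ and $h=\langle\hat x,\beta\rangle$. The line above is exactly $\{Q=1,h=0\}$. Hence the balanced positive factorization $\theta^*$ of $\beta(0)$ is not a local optimum.

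Write $\theta=\rho u$ with $\|u\|=1$. At $u^*=\theta^*/\|\theta^*\|$, (13) gives $\operatorname{grad}Q=0$ on the sphere, while $\operatorname{grad}h\ne0$. Let $F$ be the restriction of $Q$ to $\mathcal M=\{u:h(u)=0\}$. In the coordinates $(\epsilon,\psi,\tilde\psi)$, $F$ is the expression (13) raised to the power $-L/2$. So $u^*$ is a fold of $F$.

In the time $ds=W\rho^{L-2}dt$, with $\pi=(r_--r_+)/W$,

$$u'=\operatorname{grad}Q-\pi\operatorname{grad}h,\qquad(\log\rho)'=L\big(Q(u)-\pi h(u)\big)=\Theta(1)\ \text{ near }u^*.$$

Project $u$ to $\zeta\in\mathcal M$ along the integral curves of $\operatorname{grad}h$. The differential of this projection annihilates $\operatorname{grad}h$, and on $\mathcal M$ it is the orthogonal projection. Hence $\zeta'=\operatorname{grad}F(\zeta)+O(|h(u)|)$.

Consider the nonempty open set

$$\zeta\in\mathcal H,\qquad\rho^{-L}<|y|^3,\qquad|h(u)|<|y|^3 .$$

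We check that it is forward invariant for small $\delta$. Lemma 2 preserves the first condition. The second persists because $(\log|y|)'=O(\delta)$. On the boundary of the third, $|h(\theta)|\ge1$, so (3) gives $|\pi|\ge1/5$, with $\pi$ having the sign of $h$. Then $|h(u)|'\le-c$, while $(|y|^3)'=O(\delta^4)$.

As in A.1, $s\to\infty$. Therefore $u\to u^*$ and $\rho\to\infty$. All pre-activations stay positive, so the conclusion also holds for ReLU.

**Part B: Statements (b) and (c).** These are elementary variants of the inactive-neuron argument of Vardi et al. (2022).

Take two neurons and two positively labeled unit vectors $x_1,x_2\in\mathbb R^2$ with $\langle x_1,x_2\rangle\in\{0,-\frac14\}$. Initialize in the open set where $v_j>0$ and $\langle w_j,x_j\rangle>0>\langle w_j,x_{3-j}\rangle$.

Since $\dot w_j=r_jv_jx_j$ and $\dot v_j>0$, these signs persist. The quantity $\kappa_j=v_j^2-\langle w_j,x_j\rangle^2$ is conserved, and $\dot q_j=r(q_j)\sqrt{4q_j^2+\kappa_j^2}$. Thus $q_j\sim\log t$, and the limit is $w_j=x_j$, $v_j=1$.

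For orthogonal inputs, the weights $w_j=(1-\epsilon)x_j+\epsilon x_{3-j}$ are feasible and have smaller norm. For inner product $-\frac14$, the limit has nonzero pre-activations, and $w_1=w_2=\frac23(x_1+x_2)$ is feasible with smaller norm. This proves (b).

For (c), use the single positive point $(1,2)$ and initialize with $v_1,w_1>0>w_2$. The second neuron is frozen, so the limit is $v=w=(1,0)$. The feasible points $v=w=(\sqrt{1-\epsilon},\sqrt{\epsilon/2})$ have smaller norm. ∎

## Appendix B: Details of the Illustrative Example

We prove Theorem 2(c), using the clock from A.2. Write $\tau_j=\tau(\theta_j)$, and let $\iota^{(j)}$ be the imbalance of $\theta_j$. For the data in (2), we have $q_2-q_1=(\beta_1-\beta_2)/2$. By (8), the gap $\Delta=\tau_1-\tau_2$ satisfies

$$\dot\Delta=-(L-2)r_2,\qquad\dot\tau_2=-(L-2)(r_1+r_2/2).$$

Since $L\ge5$, the exponent $a=2/(L-2)$ is less than 1. For small $\tau_0$, consider the nonempty open set of positive weights with

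$$\|\iota^{(1)}\|<1,\quad2<\|\iota^{(2)}\|<3,\quad\tau_2<\tau_0,\quad\tau_2^3<\Delta<\tau_2^{1+a}.$$

The weights increase, the imbalances are conserved, and $\tau_2$ decreases. So invariance only requires checking the two bounds on $\Delta$.

*Lower boundary.* If $\Delta=\tau_2^3$, then (9) gives $\beta_1-\beta_2\ge c\,\tau_2^{a-1}$. Because $a<1$, (3) yields $r_2\le\tau_2^2r_1$. Hence $\frac d{dt}(\Delta-\tau_2^3)>0$.

*Upper boundary.* If $\Delta=\tau_2^{1+a}$, then (9) gives $\beta_1/\beta_2=1-(1+a)\tau_2^a+O(\tau_2^{2a})<1$. So $r_2>r_1$, and $\frac d{dt}(\tau_2^{1+a}-\Delta)>0$.

The set is therefore forward invariant. If $\tau_2$ had a positive limit, the weights would be bounded and $\dot\tau_2\le-c$, which is impossible. So $\tau_2\to0$ and $\tau_1/\tau_2\to1$. The run fits, and its limit predictor is $(\frac12,\frac12)$.

The predictors $(\frac12+\epsilon,\frac12-\epsilon)$ have margins $1$ and $1+\epsilon$. Their balanced factorizations have squared norm

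$$L\big[(\tfrac12+\epsilon)^{2/L}+(\tfrac12-\epsilon)^{2/L}\big],$$

which has zero first derivative and negative second derivative at $\epsilon=0$. The limit is thus a strict saddle. All inputs and weights are positive, so the same proof covers ReLU. ∎

## Appendix C: Scope and Implications

**One subclass remains undecided.** The depth-two linear counterexample without weight sharing in Vardi et al. (2022) is diagonal, and Theorem 2(a) shows that it cannot be given positive probability. We do not decide the case of depth-two linear networks with other unshared sparsity patterns. Every other negative entry in their two tables now has a positive-probability example.

**The failures concern different objects.** In Theorems 1 and 2(c), the limit predictor differs from the optimal one. These datasets satisfy exact algebraic relations, and we do not claim that the saddles survive perturbation of the data. Theorem 3 holds on all separable data, but it concerns the parameter-space problem (1). Its decision boundary is still the linear max-margin separator.

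**All results are for gradient flow.** This is the setting in which the question was posed.
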